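\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\hbeta{\hat{\beta}}
\def\op{\Delta}
\def\la{\lessapprox}
\def\ga{\gtrapprox}

\begin{document}

\title{Saturation of Trend Filtering on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well graph trend filtering \cite{gtf} of order $k\geq 2$ can
estimate a smooth signal. On a $d$-dimensional grid with $n$ nodes,
$d\leq 2k+1$, take any smooth signal whose normal derivative does not vanish
identically on the boundary. Under the best possible tuning, the average squared
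error has exact order $n^{-\rho}$, where $\rho=6(k+1)/(6(k+1)+(2k+1)d)$. This
rate is polynomially slower than the minimax rate, and it gets worse as $k$
grows. No other regular discretization helps: for a linear trend, the same lower
bound holds up to a factor $n^{o(1)}$ on every quasi-uniform geometric graph,
including nearest neighbor graphs. Finally, for $d\leq k$, we give edge weights
on the grid that decay near the boundary and restore the minimax rate.
\end{abstract}

\section{Introduction}

In nonparametric regression, one raises the order of a smoother to get faster
rates for smoother signals. Univariate trend filtering \cite{kim,tf} works this
way: at order $k$ it estimates a function with $k+1$ derivatives at the minimax
rate $n^{-(2k+2)/(2k+3)}$. Wang, Sharpnack, Smola and Tibshirani \cite{gtf}
carried the method to graphs, using differences built from powers of the graph
Laplacian. They regard their estimator on a chain as essentially the univariate
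one, since the two penalties differ only in a few boundary rows, and they suggest
$k=2$ whenever a piecewise smooth fit is wanted. We show that for $k\geq2$ the
boundary decides the rate. There are three findings.

\begin{enumerate}
\item {\bf An exact rate:} on a $d$-dimensional grid, $d\leq2k+1$, graph trend
filtering (GTF) estimates a smooth signal with nonzero normal derivative at the
rate $n^{-\rho}$, where
\begin{equation}
\label{eq:rho}
\rho=\frac{6(k+1)}{6(k+1)+(2k+1)d}.
\end{equation}
The upper and lower bounds match up to constants. The lower bound holds for each
individual signal, and for all tuning parameters at once.

\item {\bf Universality:} the exponent $\rho$ cannot be improved by moving the
nodes, rewiring the graph locally, or reweighting the edges, as long as the
result is regular up to factors $n^{o(1)}$. No symmetry or continuum limit is
assumed.

\item {\bf A repair:} for $d\leq k$, weights that vanish like the square root of
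the distance to the boundary make GTF minimax rate optimal over the functions
with $k+1$ integrable derivatives.
\end{enumerate}

The simplest example is the straight line $\beta_{0,i}=i/n$ on a chain, with
$k=2$. Univariate trend filtering does not penalize this signal, and can estimate
it at the rate $1/n$. Its GTF penalty has order $1/n$, so Corollary 7 of
\cite{gtf} gives the upper bound $n^{-4/7}$, up to a logarithm. Our results show
that this bound can be improved to $n^{-18/23}$ and no further. By comparison,
GTF with $k=1$ attains $n^{-4/5}$ for every $C^2$ signal. Table \ref{tab:rates}
lists more cases.

\begin{table}[htb]
\centering
\begin{tabular}{ll|cccc}
& & $k=1$ & $k=2$ & $k=3$ & $k\to\infty$ \\ \hline
Chain & minimax, $k+1$ derivatives & $4/5$ & $6/7$ & $8/9$ & $1$ \\
& GTF & $4/5$ & $18/23$ & $24/31$ & $3/4$ \\ \hline
2d grid & minimax, $k+1$ derivatives & $2/3$ & $3/4$ & $4/5$ & $1$ \\
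& GTF & $2/3$ & $9/14$ & $12/19$ & $3/5$
\end{tabular}
\caption{Rate exponents; larger is better. For $k=1$, the GTF rate is an upper
bound for all $C^2$ signals. For $k\geq2$, it is exact for every $C^{k+1}$ signal
with nonzero normal derivative.}
\label{tab:rates}
\end{table}

Section \ref{sec:setup} sets up the problem, explains the exponent, and covers
earlier work. Section \ref{sec:properties} develops properties of the penalty.
Section \ref{sec:bounds} states the error bounds, and Section
\ref{sec:discussion} discusses what remains open. Proofs are in the Appendix. We
use $c,C$ for positive constants that may change from line to line. They can
depend on the order, the dimension, the domain and the regression function, but
not on $n$. We write $x^1,\ldots,x^d$ for the coordinates of $x\in\R^d$, and set
$N=n^{1/d}$.

\section{Trend Filtering on Geometric Graphs}
\label{sec:setup}

\subsection{Review: Graph Trend Filtering}

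Let $G$ be a graph on $n$ nodes with edge weights $w_e>0$, equal to 1 unless
stated otherwise. Its incidence matrix $D$ acts by
$(D\beta)_e=w_e(\beta_j-\beta_i)$ for $e=(i,j)$, and its Laplacian is
$L=D^\top D$. The difference operator of order $k+1$ in \cite{gtf} is
\[
\op=\begin{cases} L^{(k+1)/2} & \text{for odd $k$},\\
DL^{k/2} & \text{for even $k$},\end{cases}
\]
so that $\op^\top\op=L^{k+1}$. The $k$th order GTF estimate is
\[
\hbeta_\lambda=\argmin_{\beta\in\R^n}\;
\tfrac12\|y-\beta\|_2^2+\lambda\|\op\beta\|_1 .
\]
We observe $y=\beta_0+\epsilon$, where $\beta_{0,i}=f(x_i)$ for node locations
$x_i\in\R^d$, and $\epsilon\sim\mathcal N(0,I)$. Any other fixed noise variance
is handled by rescaling $f$.

\subsection{Grids and Meshes}

The {\it grid} has nodes $\{(i-1/2)/N: i=1,\ldots,N\}^d$, with edges between
nodes at distance $1/N$. The {\it Legendre grid} is the same graph, except that an
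edge in direction $a$ with midpoint $x$ has weight
\begin{equation}
\label{eq:legendre}
w_e=\sqrt{x^a(1-x^a)} .
\end{equation}

For irregular graphs, let $\Omega\subseteq\R^d$ be compact and convex with
nonempty interior, and let $\kappa\geq1$. A graph with nodes
$x_1,\ldots,x_n\in\Omega$ is a {\it $\kappa$-mesh} of $\Omega$ if:
\begin{itemize}
\item[(M1)] every ball of radius $\kappa/N$ centered in $\Omega$ contains a node,
and every ball of radius $1/N$ contains at most $\kappa$ nodes;
\item[(M2)] every edge has length at most $\kappa/N$ and weight in
$[1/\kappa,\kappa]$;
\item[(M3)] any two nodes $i,j$ are joined by a path with at most
$\kappa(1+N\|x_i-x_j\|_2)$ edges.
\end{itemize}
Grids and quasi-uniform triangulations have $\kappa=O(1)$. If the nodes are drawn
independently from a density bounded above and below on $\Omega$, then Chernoff
bounds for the counts in balls show that, for $K\geq C\log n$, the
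$K$-nearest-neighbor graph is an $O(K)$-mesh with probability tending to 1.

\subsection{Where the Exponent Comes From}

The following heuristic fixes the scales used in the proofs. The grid Laplacian
treats a signal as though it were reflected evenly across the boundary, so a
nonzero normal derivative becomes a crease. For $k=1$ a crease is cheap. For
$k\geq2$ the estimator has to round it off. Rounding over $\ell$ layers of nodes
costs $N^{d-3}\ell^3$ in total squared error, and leaves a penalty of
$N^{d-2}\ell^{1-k}$. Meanwhile, removing the noise at all scales below $h$ nodes
requires $\lambda\approx h^{k+1-d/2}$, and leaves a variance of $n/h^d$. These
terms balance at
\[
\ell_*=Nn^{-\rho/3},\qquad h_*=n^{\rho/d},\qquad
\lambda_*=h_*^{k+1-d/2},\qquad E_*=n^{1-\rho}.
\]
Indeed, substituting \eqref{eq:rho} gives
\begin{equation}
\label{eq:scales}
\lambda_*=\ell_*^{k+2}/N,\qquad
E_*=n/h_*^d=N^{d-3}\ell_*^3=\lambda_*N^{d-2}\ell_*^{1-k}.
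\end{equation}

\subsection{Related Work}

The bounds in \cite{gtf} are expressed through $\|\op\beta_0\|_1$. On grids they
were sharpened, and complemented by minimax lower bounds over balls of the
penalty, in \cite{hr,grids,lattice}. Our results are consistent with all of
these. The closest work is that of Sadhanala, Wang, Sharpnack and Tibshirani
\cite{grids}. They observed that the boundary rows make $\|\op\beta_0\|_1$ large
for some H\"older smooth signals, and they introduced Kronecker trend filtering,
which avoids the issue on lattices; see also \cite{lattice}. A large penalty does
not by itself imply a large error, since the estimator may fit a nearby signal
with a much smaller penalty. We know of no earlier lower bound for the error that
the boundary causes in GTF.

Boundary bias is classical for linear methods. Rice and Rosenblatt \cite{rice}
and Utreras \cite{utreras} quantified it for smoothing splines, and Green,
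Balakrishnan and Tibshirani \cite{green} impose boundary conditions on the signal
to obtain higher order rates for Laplacian eigenmaps. GTF is nonlinear, so its
bias cannot be read off from a spectral expansion.

Several of our tools are borrowed. The first half of Lemma \ref{lem:basic} is an
instance of Bellec's noise barrier \cite{bellec}, and the second is the usual
basic inequality \cite{mvdg,gtf}. The heat kernel estimates use the methods of
Nash \cite{nash}, Davies \cite{davies}, and Coulhon and Saloff-Coste \cite{csc}.
Commuting differences with a heat kernel is standard for birth-death chains
\cite{cj}. The local argument for meshes is modeled on the Caccioppoli
inequalities of elliptic regularity theory. The weight \eqref{eq:legendre} is
familiar from polynomial approximation \cite{dt}.

\section{Properties of the Penalty}
\label{sec:properties}

\subsection{The Penalty and the Noise}

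The part of the noise that the penalty cannot absorb is measured by
\[
\Gamma(\lambda)=\min_{\|u\|_\infty\leq\lambda}\|\epsilon-\op^\top u\|_2 .
\]
Let $r$ be the number of rows of $\op$, let $\mu_1\leq\cdots\leq\mu_n$ be the
eigenvalues of $L$, and let $\Pi_j$ be the projection onto the first $j$
eigenvectors.

\begin{lemma}
\label{lem:basic}
On any graph, for all $\lambda\geq0$, $j\leq n$ and $\beta\in\R^n$,
\begin{gather}
\label{eq:barrier}
\|\hbeta_\lambda-\beta_0\|_2\geq
\|\Pi_j\epsilon\|_2-\lambda\sqrt r\,\mu_j^{(k+1)/2},\\
\label{eq:oracle}
\tfrac12\|\hbeta_\lambda-\beta_0\|_2^2+\lambda\|\op\hbeta_\lambda\|_1\leq
2\|\beta-\beta_0\|_2^2+3\lambda\|\op\beta\|_1+3\Gamma(\lambda/2)^2 .
\end{gather}
\end{lemma}

The incoherence argument of \cite{gtf} bounds $\Gamma$ through a maximum of
Gaussians. This costs a logarithm on the grid, and it is ill suited to the
Legendre grid, whose eigenvectors peak at the boundary. We instead truncate the
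noise separately at each scale.

\begin{lemma}
\label{lem:noise}
Consider the grid with $d\leq2k+1$, or the Legendre grid with $d\leq k$. There is
a constant $C_0$ such that, for $1\leq h\leq N$,
\[
\E\,\Gamma\big(C_0h^{k+1-d/2}\big)^2\leq C_0\,n/h^d .
\]
\end{lemma}

With $\lambda=2C_0h^{k+1-d/2}$, the two lemmas give, for any fixed $\beta$,
\begin{equation}
\label{eq:upper}
\E\|\hbeta_\lambda-\beta_0\|_2^2\leq
C\big(\|\beta-\beta_0\|_2^2+h^{k+1-d/2}\|\op\beta\|_1+n/h^d\big).
\end{equation}

\subsection{The Penalty and the Boundary}

Next we find the price of rounding off a crease.

\begin{lemma}
\label{lem:approx}
Consider the grid, with $k\geq1$ and $f\in C^{k+1}([0,1]^d)$.
\begin{enumerate}
\item For $1\leq\ell\leq N/4$, there is a $\beta$ with
$\|\beta-\beta_0\|_2^2\leq CN^{d-3}\ell^3$ and
$\|\op\beta\|_1\leq CN^{d-2}\ell^{1-k}$.
\item Suppose that the normal derivative of $f$ is nonzero somewhere on the
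boundary. Then for $C\leq\ell\leq cN$, every $\beta$ satisfies
$\|\beta-\beta_0\|_2^2\geq cN^{d-3}\ell^3$ or
$\|\op\beta\|_1\geq cN^{d-2}\ell^{1-k}$.
\end{enumerate}
\end{lemma}

\section{Estimation Error Bounds}
\label{sec:bounds}

\subsection{Exact Rates over Grids}

\begin{theorem}
\label{thm:grid}
Let $k\geq2$ and $d\leq2k+1$. Let $f\in C^{k+1}([0,1]^d)$ have a nonzero normal
derivative somewhere on the boundary. Then GTF of order $k$ on the grid
satisfies, with probability tending to 1,
\[
c\,n^{-\rho}\leq\inf_{\lambda\geq0}
\frac{\|\hbeta_\lambda-\beta_0\|_2^2}{n}\leq C\,n^{-\rho}.
\]
The upper bound is attained at a deterministic $\lambda=\Theta(\lambda_*)$.
\end{theorem}

The infimum is taken after the data are drawn. So the lower bound covers
cross-validation, unbiased risk estimation, and even an oracle who knows $f$.
Extra smoothness does not help, as $f$ may be a polynomial. For comparison, here
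are two cases in which the boundary does no harm.

\begin{corollary}
\label{cor:good}
Let $d\leq2k+1$ and $f\in C^{k+1}([0,1]^d)$. Suppose that $k=1$, or that
$k\in\{2,3\}$ and the normal derivative of $f$ vanishes on the whole boundary.
Then GTF on the grid, with a suitable deterministic $\lambda$, satisfies
\[
\frac{\E\|\hbeta_\lambda-\beta_0\|_2^2}{n}\leq C\,n^{-\frac{2k+2}{2k+2+d}} .
\]
\end{corollary}

Thus at orders 2 and 3, GTF reaches the usual rate for a given $f$ if and only if
the normal derivative of $f$ vanishes. Also, the expression \eqref{eq:rho} is
strictly decreasing in $k$, and equals $4/(4+d)$ at $k=1$. Hence for $d\leq3$,
order 1 is polynomially more accurate than order $k\geq2$ on every signal covered
by Theorem \ref{thm:grid}.

\subsection{Lower Bounds over General Meshes}

The reflection symmetry behind Theorem \ref{thm:grid} is special to grids, and
one might hope that a better graph avoids the problem. Our main result rules this
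out for all meshes.

\begin{theorem}
\label{thm:mesh}
Let $k\geq2$, $d\leq2k+1$, and $f\in C^2(\Omega)$. Suppose that $\partial\Omega$
is $C^2$ near a point $p\in\partial\Omega$, and that $\nabla f(p)$ is nonzero and
normal to $\partial\Omega$. For every $\zeta>0$ there is a $c>0$ such that, along
any sequence of $\kappa$-meshes of $\Omega$ with $\kappa\leq n^c$, GTF of order
$k$ satisfies
\[
\inf_{\lambda\geq0}\frac{\|\hbeta_\lambda-\beta_0\|_2^2}{n}\geq n^{-\rho-\zeta}
\]
with probability tending to 1.
\end{theorem}

The assumption on $f$ holds for $f(x)=x^1$ on the cube. It also holds for every
nonconstant linear function on a smooth convex domain, with $p$ a minimizer of
$f$. By Theorem \ref{thm:grid}, the exponent is best possible.

The proof needs a new argument. On an irregular graph even a linear signal can
have a large penalty in the interior, so the total penalty says little about the
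boundary. We work in one small ball at the boundary, and bound the penalty of
$\hbeta_\lambda$ inside it in two ways. The optimality conditions force this
local penalty to be small when $\lambda$ is large and the local error is small.
But a random walk started near the boundary must drift inward, whatever the
graph, and this forces the local penalty of any accurate estimate to be large.

\subsection{Optimal Rates with Legendre Weights}

By Theorem \ref{thm:mesh}, a reweighting of the grid can improve the exponent only
if the ratio of its largest to its smallest weight is polynomial in $n$. The
Legendre weights have ratio of order $\sqrt N$, and they succeed. Let
$W^{k+1,1}$ be the Sobolev space of functions on $[0,1]^d$ whose derivatives up
to order $k+1$ are integrable. For $d\leq k$ these functions are continuous.

\begin{theorem}
\label{thm:legendre}
Let $d\leq k$. Then GTF of order $k$ on the Legendre grid, with a suitable
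$\lambda=\Theta(N^{(k+1)(2k+2-d)/(2k+2+d)})$, satisfies
\[
\sup_{\|f\|_{W^{k+1,1}}\leq1}\frac{\E\|\hbeta_\lambda-\beta_0\|_2^2}{n}
\leq C\,n^{-\frac{2k+2}{2k+2+d}} .
\]
\end{theorem}

This is the minimax rate, already over the smaller H\"older ball of the same
order \cite{grids}. No boundary condition is imposed on $f$. The class contains
functions of very inhomogeneous smoothness, so the weights keep the local
adaptivity that motivates GTF. Chains and 2d grids are covered for all $k\geq2$.

\section{Discussion}
\label{sec:discussion}

At orders $k\geq2$, a penalty built from powers of the Laplacian imposes a
boundary condition on the fit. We have found the exact cost of this condition on
grids, shown that no regular geometric graph has a better exponent, and removed
the cost on grids by reweighting. The results are asymptotic. The exponents for
orders 1 and 2 are close, so constants may decide which is better at moderate $n$.
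We have not treated $d\geq2k+2$, or mixtures of penalties of several orders. It
also remains to find weights that attain the minimax rate for $k<d\leq2k+1$, and
on irregular meshes.

\appendix

\section{Proofs of Theoretical Results}

We write $P_t=e^{-tL}$. This matrix is symmetric and stochastic, so it contracts
every $\ell_p$ norm. By the spectral theorem,
\begin{equation}
\label{eq:spectral}
\|\op P_t\|_{2\to2}\leq Ct^{-(k+1)/2}.
\end{equation}
We drop the subscript from $\hbeta_\lambda$. The optimality conditions give a
vector $u\in\R^r$ with
\begin{equation}
\label{eq:kkt}
y-\hbeta=\lambda\op^\top u,\qquad\|u\|_\infty\leq1,\qquad
u_i(\op\hbeta)_i=|(\op\hbeta)_i|\ \text{ for all } i.
\end{equation}
Let $\delta_aF(x)=F(x+e_a/(2N))-F(x-e_a/(2N))$, where $e_a$ is the $a$th
coordinate vector. If $F$ is even across each face of the cube, then the grid
Laplacian applied to the samples of $F$ gives the samples of
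$-\sum_a\delta_a^2F$, which is again even across each face. For such $F$, each
entry of $\op F$ is therefore a bounded combination of differences of $F$ of
order $k+1$.

\subsection{Proof of Lemma \ref{lem:basic}}

By \eqref{eq:kkt}, $\hbeta-\beta_0=\epsilon-\lambda\op^\top u$. Apply $\Pi_j$, and
use $\|\Pi_j\op^\top\|_{2\to2}=\mu_j^{(k+1)/2}$ and $\|u\|_2\leq\sqrt r$. This
proves \eqref{eq:barrier}. Comparing the criterion at $\hbeta$ and at $\beta$
gives
\[
\|\hbeta-\beta_0\|_2^2+2\lambda\|\op\hbeta\|_1\leq
\|\beta-\beta_0\|_2^2+2\lambda\|\op\beta\|_1+2\ip{\epsilon}{\hbeta-\beta}.
\]
With $\Gamma=\Gamma(\lambda/2)$, the last term is at most
$\lambda\|\op\hbeta\|_1+\lambda\|\op\beta\|_1+2\Gamma\|\hbeta-\beta\|_2$. Finally,
$2\Gamma\|\hbeta-\beta\|_2\leq\frac12\|\hbeta-\beta_0\|_2^2+
\|\beta-\beta_0\|_2^2+3\Gamma^2$, which proves \eqref{eq:oracle}.

\subsection{Proof of Lemma \ref{lem:noise}}

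Let $D_1$ be the incidence matrix of the chain on $N$ nodes, oriented from left to
right, with weights $w_i=1$ or $w_i=\sqrt{i(N-i)}/N$ for $1\leq i<N$. Set
$w_0=w_N=0$.

\smallskip\noindent{\bf Commuting with the heat kernel.}
The matrix $D_1D_1^\top$ has nonpositive off-diagonal entries. Its row sums
$w_i(2w_i-w_{i-1}-w_{i+1})$ are nonnegative, by concavity of $w$. Hence
$e^{-tD_1D_1^\top}$ is symmetric and substochastic. Now $P_t$ is the Kronecker
product of $d$ copies of $e^{-tD_1^\top D_1}$. For odd $k$, put $Q_t=P_t$. For
even $k$, let $Q_t$ act on the edges of direction $a$ by the same product, with
the $a$th factor replaced by $e^{-tD_1D_1^\top}$. In both cases $Q_t$ is a
symmetric $\ell_\infty$ contraction, and $\op P_t=Q_t\op$.

\smallskip\noindent{\bf Diagonal entries.}
Let $A$ be $D_1^\top D_1$ or $D_1D_1^\top$, and let $0<t\leq N^2$. By symmetry it
is enough to consider an index $i$ at or to the left of the middle. We claim that
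\begin{equation}
\label{eq:diag}
(e^{-tA})_{ii}\leq\big((I+tA)^{-1}\big)_{ii}
=\max_{g\neq0}\frac{g_i^2}{\|g\|_2^2+t\,g^\top Ag}\leq\frac{8}{w_i\sqrt t}.
\end{equation}
Only the last step needs proof. For any sequence $v$, and any window of $s$
consecutive indices with endpoint $i$,
\[
v_i^2\leq\frac2s\sum_jv_j^2+2(s-1)\sum_j(v_{j+1}-v_j)^2,
\]
where the sums stay within the window. Take $s=\lceil w_i\sqrt t/4\rceil$. If
$A=D_1^\top D_1$, use $v=g$ and the window to the right of $i$. Its edges have
index at most $3N/4$, so their weights are at least $w_i/2$. If
$A=D_1D_1^\top$, use $v_j=w_jg_j$, extended by zero, and the window to the left of
$i$. There $w_j\leq w_i$, and $g^\top Ag=\sum_{j\in\mathbb Z}(v_{j+1}-v_j)^2$. In
both cases $g_i^2\leq2\|g\|_2^2/s+8(s-1)g^\top Ag/w_i^2$, which gives
\eqref{eq:diag}.

Let $V_t=t^{(k+1)/2}\op P_t\epsilon$. Its $i$th entry has variance at most
$C(Q_t)_{ii}$. For odd $k$, this holds because its covariance is
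$(tL)^{k+1}P_{2t}\preceq CP_t$. For even $k$, its covariance is
$\preceq CtDP_{3t/2}D^\top$, and in each diagonal block we use
$tAe^{-3tA/2}\preceq Ce^{-tA}$ with $A=D_1D_1^\top$. The average
$N^{-1}\sum_{0<i<N}w_i^{-p}$ is bounded for every $p$ on the grid, and for $p<2$
on the Legendre grid. For such $p>1$, \eqref{eq:diag} yields
\begin{equation}
\label{eq:moments}
\mathrm{tr}\,P_t\leq Cnt^{-d/2},\qquad
\E\|V_t\|_{2p}^{2p}\leq Cnt^{-pd/2}.
\end{equation}

\smallskip\noindent{\bf Truncation.}
Put $T=h^2$ and $\alpha=(k+1)/2-d/4>0$. Choose $b\in(0,\alpha)$ and an admissible
$p$ with $b(p-1)>d/4$. On the grid we take $p$ large. On the Legendre grid such a
choice exists because $d\leq k$ implies $\alpha>d/4$. With $c_k=2^{k+1}/k!$ and
$\psi(s)=c_k\int_s^\infty v^ke^{-2v}dv$, the spectral theorem gives
\[
\epsilon=\psi(TL)\epsilon+c_k\int_0^Tt^{(k+1)/2}P_t\op^\top V_t\,\frac{dt}t .
\]
Let $\bar V_t$ be $V_t$ with all entries larger than
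$\theta_t=t^{-d/4}(T/t)^b$ in absolute value set to zero. Define
$\bar u=c_k\int_0^Tt^{(k+1)/2}Q_t\bar V_t\,dt/t$. Then
\[
\|\bar u\|_\infty\leq c_k\int_0^Tt^\alpha(T/t)^b\,\frac{dt}t=Ch^{k+1-d/2}.
\]
By \eqref{eq:moments},
\[
\E\|V_t-\bar V_t\|_2^2\leq\theta_t^{2-2p}\,\E\|V_t\|_{2p}^{2p}
\leq Cnt^{-d/2}(t/T)^{2b(p-1)} .
\]
We now use $\op^\top Q_t=P_t\op^\top$, the bound $\psi(s)\leq Ce^{-s}$,
\eqref{eq:spectral}, and Minkowski's inequality:
\[
\big(\E\|\epsilon-\op^\top\bar u\|_2^2\big)^{1/2}\leq C\sqrt{\mathrm{tr}\,P_T}
+C\sqrt n\int_0^Tt^{-d/4}(t/T)^{b(p-1)}\frac{dt}t\leq C\sqrt{n/h^d}.
\]

\subsection{Proof of Lemma \ref{lem:approx}}

{\bf Part 1.} Let $s=\ell/N$. Fix a smooth $\vartheta:\R\to[0,1]$ equal to 0 on
$(-\infty,1]$ and to 1 on $[2,\infty)$. Define $\varphi(v)=v\,\vartheta(v/s)$ on
$[0,1/2]$, and $\varphi(1-v)=1-\varphi(v)$. Then $\varphi$ is constant near 0 and
near 1, it is the identity on $[2s,1-2s]$, and $|\varphi^{(j)}|\leq Cs^{1-j}$ for
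$1\leq j\leq k+1$. Let $\beta$ consist of the samples of
$F(x)=f(\varphi(x^1),\ldots,\varphi(x^d))$.

The vectors $\beta$ and $\beta_0$ differ at $O(\ell N^{d-1})$ nodes, by $O(s)$ at
each. This gives the first bound. The even periodic extension of $F$ is
$C^{k+1}$. By the chain rule, its derivatives of order $k+1$ are $O(s^{-k})$
within distance $2s$ of the boundary, and $O(1)$ elsewhere. Hence
\[
\|\op\beta\|_1\leq CN^{-k-1}\big(\ell N^{d-1}s^{-k}+N^d\big)
\leq CN^{d-2}\ell^{1-k}.
\]

\noindent{\bf Part 2.} By symmetry and continuity, we may assume that
$\partial_1f>0$ on an open piece of the face $x^1=0$. Let
$\chi(x^2,\ldots,x^d)\geq0$ be a nonzero smooth function with compact support in
the interior of this piece; for $d=1$, take $\chi=1$. Let
$m=\lceil(k+1)/2\rceil$. Let $g$ be smooth, even, and supported in $[-1,1]$, with
$g^{(2m-2)}(0)=1$. Define
\[
\Phi(x)=\ell^{2m}g(Nx^1/\ell)\,\chi(x^2,\ldots,x^d).
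\]
This function is even across $x^1=0$ and vanishes near the other faces, so $L$
acts on it as $-\sum_a\delta_a^2$. A difference in $x^1$ gains a factor $1/\ell$,
and any other difference gains $1/N$. Thus $\|D\Phi\|_\infty\leq C\ell^{2m-1}$.
For $j\leq m$, the vector $L^j\Phi$ has $O(\ell N^{d-1})$ nonzero entries, each of
size $O(\ell^{2m-2j})$. On the first layer of nodes, $x^1=1/(2N)$, we have
\[
L^{m-1}\Phi=(-1)^{m-1}\ell^2\big(\chi+O(1/\ell+\ell/N)\big),\qquad
L\beta_0=-\partial_1f/N+O(N^{-2}).
\]
On the rest of the support of $L^{m-1}\Phi$, we have $L\beta_0=O(N^{-2})$. For
$C\leq\ell\leq cN$ it follows that
\[
|\ip{L^m\Phi}{\beta_0}|=|\ip{L^{m-1}\Phi}{L\beta_0}|
=\ell^2N^{d-2}\Big(\int_{x^1=0}\chi\,\partial_1f+O(1/\ell+\ell/N)\Big)
\geq c\,\ell^2N^{d-2}.
\]
For any $\beta$, the product $\ip{L^m\Phi}{\beta}$ equals $\ip{\Phi}{\op\beta}$ if
$k$ is odd, and $\ip{D\Phi}{\op\beta}$ if $k$ is even. Therefore
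\[
c\,\ell^2N^{d-2}\leq C\ell^{k+1}\|\op\beta\|_1
+C(\ell N^{d-1})^{1/2}\|\beta-\beta_0\|_2 .
\]
One of the two terms on the right is at least half of the left side, which is the
claim.

\subsection{Proof of Theorem \ref{thm:grid}}

Let $\beta^*$ be given by part 1 of Lemma \ref{lem:approx}, with $\ell=\ell_*$. By
\eqref{eq:scales}, $\|\beta^*-\beta_0\|_2^2\leq CE_*$ and
$\|\op\beta^*\|_1\leq CE_*/\lambda_*$. Fix any $c_1>0$. Lemma \ref{lem:noise},
with $h$ a constant multiple of $h_*$, gives
$\E\,\Gamma(c_1\lambda_*/2)^2\leq CE_*$. As $\Gamma$ is a 1-Lipschitz function of
$\epsilon$ and $E_*\to\infty$, Gaussian concentration gives
$\Gamma(c_1\lambda_*/2)^2\leq CE_*$ with probability tending to 1. Since $\Gamma$
is nonincreasing, on this event \eqref{eq:oracle} implies
\begin{equation}
\label{eq:both}
\tfrac12\|\hbeta-\beta_0\|_2^2+\lambda\|\op\hbeta\|_1\leq
C_1E_*\lambda/\lambda_*\qquad\text{for all }\lambda\geq c_1\lambda_*,
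\end{equation}
where $C_1$ depends on $c_1$. Taking $\lambda=c_1\lambda_*$ proves the upper
bound. For the lower bound we consider two ranges of $\lambda$.

\smallskip\noindent{\bf Small $\lambda$.}
Let $j=\lceil E_*\rceil$. The eigenvalues of $L$ are
$\sum_a4\sin^2(\pi m_a/(2N))$, $0\leq m_a<N$, so $\mu_j\leq Ch_*^{-2}$. As
$r\leq dn$, we get $\sqrt r\,\mu_j^{(k+1)/2}\leq C\sqrt{E_*}/\lambda_*$. With
probability tending to 1, $\|\Pi_j\epsilon\|_2\geq\sqrt{E_*}/2$. If $c_1$ is small
enough, \eqref{eq:barrier} then gives $\|\hbeta-\beta_0\|_2^2\geq E_*/16$ for all
$\lambda\leq c_1\lambda_*$.

\smallskip\noindent{\bf Large $\lambda$.}
For $\lambda\geq c_1\lambda_*$, \eqref{eq:both} and \eqref{eq:scales} give
$\|\op\hbeta\|_1\leq C_1N^{d-2}\ell_*^{1-k}$. Apply part 2 of Lemma
\ref{lem:approx} with $\ell=\theta\ell_*$, where the constant $\theta$ is so small
that $c\,\theta^{1-k}>C_1$. This is possible because $k\geq2$. The second
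alternative fails, so $\|\hbeta-\beta_0\|_2^2\geq c\,\theta^3E_*$.

\subsection{Proof of Corollary \ref{cor:good}}

Take $h=N^{(2k+2)/(2k+2+d)}$ in \eqref{eq:upper}. Then
$h^{k+1-d/2}N^{d-k-1}=n/h^d$, and $h^{-d}$ is the claimed rate. So it is enough to
find a $\beta$ with
\begin{equation}
\label{eq:enough}
\|\beta-\beta_0\|_2^2\leq Cn/h^d,\qquad\|\op\beta\|_1\leq CN^{d-k-1}.
\end{equation}
For $k=1$ we have $d\leq3$, and part 1 of Lemma \ref{lem:approx} with $\ell=1$
suffices. In the other case take $\beta=\beta_0$. The normal derivative and its
tangential derivatives vanish on each face, so the even extension of $f$ has
Lipschitz second derivatives. Hence the $O(N^{d-1})$ entries of $\op\beta_0$ next
to the boundary are $O(N^{-3})$, and the others are $O(N^{-k-1})$. As $k\leq3$,
\eqref{eq:enough} follows.

\subsection{Heat Kernel Estimates on Meshes}

In this subsection and the next we rescale space by $N$. Node $i$ is located at
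$X_i=Nx_i\in N\Omega$, and an edge is located at its first endpoint. We write
$\|g\|_{p,A}$ for the $\ell_p$ norm over the nodes or edges located in $A$. Assume
$\kappa\leq n$, and write $a\la b$ for $a\leq C(\kappa\log n)^Cb$.

By (M1) and (M2), a ball of radius $s\geq1$ contains $\la s^d$ nodes and edges. If
it is centered at a node and $s\leq N$, then it contains $\ga s^d$ nodes. This is
trivial for $s\leq2\kappa$. For larger $s$, the concentric ball of radius $s/2$
meets the convex set $N\Omega$ in volume at least $cs^d$, and this intersection is
covered by the balls of radius $\kappa$ around the nodes in question.

Call a quantity {\it negligible} if it is $O(n^{-C})$ for every $C$. A matrix has
{\it range} $s$ if there is an $s'\la s$ such that its entries between locations
more than $s'$ apart are negligible. We apply these matrices only to polynomially
bounded vectors, and our final bounds are at least inverse polynomial. We
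therefore omit negligible additive terms.

\begin{lemma}
\label{lem:heat}
On a $\kappa$-mesh, for $0<t\leq N^2$:
\begin{enumerate}
\item[(a)] $P_t$, and hence also $DP_t$, $LP_t$ and $\op P_t$, has range
$1+\sqrt t$.
\item[(b)] Each row of $P_t$ has $\ell_2$ norm $\la t^{-d/4}$, and entries
$\la t^{-d/2}$.
\item[(c)] If $t\geq1$, then $\|DP_t\|_{1\to1}\la t^{-1/2}$, and
$\|P_t(I-P_s)\|_{1\to1}\la s/t$ for all $s>0$.
\item[(d)] $\|(I-P_t)g\|_1\la\sqrt t\,\|Dg\|_1$. If $t\geq1$, then also
$\|(I-P_t)g\|_{1,A}\la\sqrt t\,\|Dg\|_{1,A'}$, where $A'$ is a neighborhood of $A$
of width $\la\sqrt t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bar d=\max\{1,\max_iL_{ii}\}\la1$ and $\theta=(\bar d(1+t))^{-1/2}$. Fix
$i$, and let $\Psi$ be diagonal with entries $e^{\theta\,\mathrm{dist}(i,j)}$,
where dist counts edges. Expanding over the edges gives
\[
g^\top\Psi L\Psi^{-1}g\geq-(\cosh\theta-1)\bar d\,\|g\|_2^2
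\geq-\theta^2\bar d\,\|g\|_2^2 .
\]
So $\|\Psi P_t\Psi^{-1}\|_{2\to2}\leq e$, and
$P_t(j,i)\leq\exp(1-\theta\,\mathrm{dist}(i,j))$. This is negligible once
$\|X_i-X_j\|_2\geq\kappa(\log n)^2/\theta$.

For the other parts we need a path inequality. For $s\geq1$ and $p\in\{1,2\}$,
\begin{equation}
\label{eq:paths}
\sum_{X_i\in A}\ \sum_{j:\|X_j-X_i\|_2\leq s}|g_i-g_j|^p
\la s^{d+p}\|Dg\|_{p,A'}^p,
\end{equation}
where $A'$ is a neighborhood of $A$ of width $\la s$. To see this, cut the segment
from $X_i$ to $X_j$ into $\lceil s\rceil$ equal parts. Choose a node within
$\kappa$ of each division point, and join consecutive nodes using (M3). The
resulting walk from $i$ to $j$ has $\la s$ edges. Fix an edge, and suppose it is
used in the $m$th part of such a walk. The $m$th division point is a convex
combination of $X_i$ and $X_j$, and lies within distance $\la1$ of the edge. There
are $\la s^d$ choices for the endpoint with the smaller coefficient, and then
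$\la1$ choices for the other. Summing over $m$, each edge is used $\la s^{d+1}$
times. H\"older's inequality along each walk gives \eqref{eq:paths}.

(b) For $1\leq s\leq N$, let $\bar g_i$ be the average of $g$ over the nodes within
distance $s$ of $X_i$. The ball counts give
$\|\bar g\|_2^2\leq\|\bar g\|_\infty\|\bar g\|_1\la s^{-d}\|g\|_1^2$, and
\eqref{eq:paths} gives $\|g-\bar g\|_2^2\la s^2\|Dg\|_2^2$. So for some $K\la1$,
\[
\|g\|_2^2\leq K\big(s^2\|Dg\|_2^2+s^{-d}\|g\|_1^2\big).
\]
Apply this to a row $g$ of $P_t$. Then $v(t)=\|g\|_2^2$ satisfies $v(0)=1$ and
$v'=-2\|Dg\|_2^2\leq-2(v-Ks^{-d})/(Ks^2)$. Hence
$v(t)\leq Ks^{-d}+e^{-2t/(Ks^2)}$. Take $s^2=t/(K\log n)$ if this is at least 1,
and otherwise use $v\leq1$. This gives $v(t)\la t^{-d/2}$. The entrywise bound
follows from $P_t=P_{t/2}^2$.

(c) By (b) and the spectral theorem, each column of $DP_t=(DP_{t/2})P_{t/2}$ has
$\ell_2$ norm $\la t^{-1/2-d/4}$. By (a), all but $\la t^{d/2}$ of its entries are
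negligible, so its $\ell_1$ norm is $\la t^{-1/2}$. Likewise
$\|LP_t\|_{1\to1}\la1/t$, and $P_t(I-P_s)=LP_t\int_0^sP_v\,dv$.

(d) For $t\geq1$, use $|((I-P_t)g)_i|\leq\sum_jP_t(i,j)|g_i-g_j|$ together with
(a), (b) and \eqref{eq:paths}. For $t\leq1$, use
$\|(I-P_t)g\|_1\leq t\|Lg\|_1\la t\|Dg\|_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mesh}}

Write $\op=SL^q$ and $k+1=2q+\iota$, where $(S,\iota)=(I,0)$ for odd $k$ and
$(S,\iota)=(D,1)$ for even $k$. In both cases, with the conventions of Lemma
\ref{lem:heat}(d),
\begin{equation}
\label{eq:pp}
\|(I-P_t)g\|_1\la t^{\iota/2}\|Sg\|_1,\qquad
\|(I-P_t)g\|_{1,A}\la t^{\iota/2}\|Sg\|_{1,A'} .
\end{equation}
For odd $k$ this follows from part (a) and $\ell_1$ contraction. Put
$K_t=\int_0^tP_s\,ds$, so that $LK_t=I-P_t$.

We use a small constant $\eta>0$, depending on $\zeta,k,d$, and the scales
\[
R=n^{-\eta}\ell_*,\qquad\ell=n^{-(2k+4)\eta}R,\qquad M=R^{1+d/2}/N .
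\]
Since $d\leq2k+1$, the quantity $\ell_*^{d+2}/N^2=n^{1-\rho(d+2)/3}$ is a positive
power of $n$. So for small $\eta$ we have $M\geq1$, $\ell\geq n^{2\eta}$ and
$\ell_*\leq Nn^{-\eta}$. The constants in $\la$ may depend on $\eta$. The exponent
$c$ in $\kappa\leq n^c$ is chosen last, so that each of the finitely many factors
$C(\kappa\log n)^C$ below is $o(n^{\eta/4})$.

Let $j=\lceil E_*\rceil$. With probability tending to 1,
\begin{equation}
\label{eq:event}
\|\Pi_j\epsilon\|_2\geq\sqrt{E_*}/2,\qquad\|\epsilon\|_\infty\la1,\qquad
\|P_s\epsilon\|_\infty\la s^{-d/4}\ \text{ for }0<s\leq N^2 .
\end{equation}
The last bound follows from Lemma \ref{lem:heat}(b) and a union bound over nodes
and dyadic $s\geq1$, since $\|P_s\epsilon\|_\infty$ is nonincreasing in $s$. The
rest of the proof is deterministic. Assume \eqref{eq:event}, and suppose that for
some $\lambda$ the error $\xi=\hbeta-\beta_0$ has
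$\|\xi\|_2^2\leq n^{-\zeta}E_*$. We derive a contradiction for large $n$.

\smallskip\noindent{\bf Step 1: $\lambda$ is large.}
By (M1), there are $j$ nodes at mutual distances at least $c_2h_*$, for a constant
$c_2>0$. The tent functions of height 1 and radius $c_2h_*/4$ around them have
disjoint, nonadjacent supports. Each has $\|g\|_2^2\ga h_*^d$ and
$\|Dg\|_2^2\la h_*^{d-2}$. By the min-max principle, $\mu_j\la h_*^{-2}$, and so
$\sqrt r\,\mu_j^{(k+1)/2}\la\sqrt{E_*}/\lambda_*$. Now \eqref{eq:barrier} and
\eqref{eq:event} imply $\lambda\ga\lambda_*$. By \eqref{eq:scales},
\begin{equation}
\label{eq:lambda}
MR^{k+1-d/2}/\lambda\la(R/\ell_*)^{k+2}\leq n^{-\eta}.
\end{equation}

\smallskip\noindent{\bf Step 2: a ball with small error.}
The boundary of $N\Omega$, within distance $Nn^{-\eta}$ of $Np$, contains the
centers of at least $(Nn^{-\eta}/\ell_*)^{d-1}/C$ disjoint balls of radius
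$\ell_*$. By \eqref{eq:scales}, one of them, $B^*=B(Z,\ell_*)$, has
$\|\xi\|_{2,B^*}^2\leq Cn^{(d-1)\eta-\zeta}\ell_*^{d+2}/N^2$. If $\eta$ is small
enough in terms of $\zeta$, this gives
\begin{equation}
\label{eq:good}
\|\xi\|_{2,B^*}\leq n^{-\eta}\ell^{1+d/2}/N\leq M .
\end{equation}
Put $T=R^2$. Since $y-\hbeta=\epsilon-\xi$, Lemma \ref{lem:heat}(a,b),
\eqref{eq:event} and \eqref{eq:good} give
\begin{equation}
\label{eq:residual}
|P_s(y-\hbeta)|\la Ms^{-d/4}\quad\text{on }B(Z,\ell_*/2),
\qquad 0<s\leq2qT .
\end{equation}
Let $B_m=B(Z,mR)$ and $J_m=\|\op\hbeta\|_{1,B_m}$. The index $m$ will stay below a
constant depending on $\eta$.

\smallskip\noindent{\bf Step 3: the dual vector has little high frequency content.}
We claim that for every $\phi$ supported in $B_m$, the vector $u$ in
\eqref{eq:kkt} satisfies
\begin{equation}
\label{eq:dual}
|\ip{u}{S(I-P_T)^q\phi}|\la n^{-\eta}\big(\|S\phi\|_1+R^{-\iota}\|\phi\|_1\big).
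\end{equation}
Indeed, $S(I-P_T)^q=\op K_T^q$, so by \eqref{eq:kkt},
\begin{equation}
\label{eq:integral}
\lambda|\ip{u}{S(I-P_T)^q\phi}|=|\ip{y-\hbeta}{K_T^q\phi}|
\leq\int_0^{qT}s^{q-1}|\ip{y-\hbeta}{P_s\phi}|\,ds .
\end{equation}
Given $s$, let $s_i=2^is$, and let $i_0$ be the first index with
$s_{i_0}\geq qT$. Then $P_s=\sum_{i<i_0}P_{s_i}(I-P_{s_i})+P_{s_{i_0}}$. The
vectors $(I-P_{s_i})\phi$ are negligible outside $B(Z,\ell_*/2)$. Thus
\eqref{eq:residual} and \eqref{eq:pp} give
\[
|\ip{y-\hbeta}{P_s\phi}|\la
M\sum_{i<i_0}s_i^{\iota/2-d/4}\|S\phi\|_1+MT^{-d/4}\|\phi\|_1 .
\]
As $q+\iota/2=(k+1)/2>d/4$, a change of variables in each term shows that
\[
\int_0^{qT}s^{q-1}\sum_{i<i_0}s_i^{\iota/2-d/4}\,ds
=\sum_{i\geq0}2^{-iq}\int_0^{qT}v^{q-1+\iota/2-d/4}\,dv\leq CR^{k+1-d/2}.
\]
So \eqref{eq:integral} is
$\la MR^{k+1-d/2}(\|S\phi\|_1+R^{-\iota}\|\phi\|_1)$, and \eqref{eq:lambda} proves
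the claim.

\smallskip\noindent{\bf Step 4: the local penalty is small.}
Let $U=n^{(k+1)\eta}R^{d-k}/N$. We show that
\begin{equation}
\label{eq:cacc}
J_m\la U+n^{-\eta}J_{m+1}.
\end{equation}
Let $\chi:\R^d\to[0,1]$ be $(2/R)$-Lipschitz, equal to 1 on $B_m$ and to 0 outside
$B_{m+1/2}$. Products with $\chi$ are entrywise. Set
\[
t=n^{-2\eta}R^2,\qquad\gamma=L^q\hbeta,\qquad g=(I-P_t)\gamma,\qquad\phi=\chi g .
\]
Note that $S\gamma=\op\hbeta$. By \eqref{eq:pp},
\begin{equation}
\label{eq:g}
\|\phi\|_1\leq\|g\|_{1,B_{m+3/4}}\la t^{\iota/2}J_{m+1}.
\end{equation}
Write $I-(I-P_T)^q=P_TH$, where $H$ is a polynomial in $P_T$ with
$\|H\|_{1\to1}\leq2^q$. The sign condition in \eqref{eq:kkt} gives
\[
J_m\leq\ip{u}{\chi S\gamma}\leq
\underbrace{\|\chi\op P_t\hbeta\|_1}_{a_1}
+\underbrace{\|\chi Sg-S\phi\|_1}_{a_2}
+\underbrace{\|SP_TH\phi\|_1}_{a_3}
+\underbrace{|\ip{u}{S(I-P_T)^q\phi}|}_{a_4}.
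\]

The matrix $\op P_t$ annihilates constants and has range $\sqrt t$. As $f$ is
Lipschitz, \eqref{eq:good} gives $\|\hbeta-f(Z/N)\|_{2,B_{m+1}}\la M$. By the
Cauchy--Schwarz inequality and \eqref{eq:spectral},
\[
a_1\la R^{d/2}t^{-(k+1)/2}M=U .
\]

For even $k$, the entry of $D\phi-\chi Dg$ at an edge $e=(i,i')$ is
$w_e(\chi(X_{i'})-\chi(X_i))g_{i'}$. So
$a_2\la R^{-1}\|g\|_{1,B_{m+3/4}}$. Lemma \ref{lem:heat}(c) gives
$a_3\la R^{-1}\|\phi\|_1$. By \eqref{eq:g}, both are $\la n^{-\eta}J_{m+1}$.

For odd $k$, we have $a_2=0$, and
\[
\phi=(I-P_t)(\chi\gamma)+\big(P_t(\chi\gamma)-\chi P_t\gamma\big).
\]
By Lemma \ref{lem:heat}(c), the image of the first term under $P_T$ has $\ell_1$
norm $\la(t/T)J_{m+1}$. The second term has entries
$\sum_{i'}P_t(i,i')(\chi(X_{i'})-\chi(X_i))\gamma_{i'}$, so by Lemma
\ref{lem:heat}(a) its $\ell_1$ norm is $\la(\sqrt t/R)J_{m+1}$. Again
$a_3\la n^{-\eta}J_{m+1}$.

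Finally, $\|S\phi\|_1\leq J_{m+1}+a_1+a_2$, and
$R^{-\iota}\|\phi\|_1\la J_{m+1}$ by \eqref{eq:g}. So \eqref{eq:dual} gives
$a_4\la n^{-\eta}(J_{m+1}+U)$. This proves \eqref{eq:cacc}.

Comparing the criterion at $\hbeta$ and at $y$ shows that
$J_m\leq\|\op y\|_1\la n$ for every $m$. Also $U\geq n^{-k-1}$. Iterating
\eqref{eq:cacc} a total of $\lceil(k+2)/\eta\rceil$ times therefore gives
\begin{equation}
\label{eq:small}
J_3\la n^{(k+1)\eta}R^{d-k}/N .
\end{equation}

\smallskip\noindent{\bf Step 5: the local penalty is large.}
Let $\Lambda$ be the set of nodes in $B_1$ within distance $n^{-\eta}\ell$ of the
boundary of $N\Omega$. The points of $N\Omega\cap B_{1/2}$ within half this
distance of the boundary have volume at least $n^{-\eta}\ell R^{d-1}/C$. So (M1)
gives
\begin{equation}
\label{eq:layer}
|\Lambda|\ga n^{-\eta}\ell R^{d-1}\geq n^{-\eta}\ell^d .
\end{equation}
Set $\tau=\ell^2$ and $\tau'=n^{2\eta}\ell^2$. Fix $i\in\Lambda$. Let $Z'$ be a
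boundary point nearest to $X_i$, let $\nu$ be the inward unit normal there, and
put $z(X)=\ip{\nu}{X-Z'}$. By convexity $z\geq0$ on $N\Omega$, while
$z(X_i)\leq n^{-\eta}\ell$. By Lemma \ref{lem:heat}(a,b) and (M1), for $s\geq1$ the
distribution $P_\tau(i,\cdot)$ gives the slab $\{z\leq s\}$ a mass
$\la\ell^{-d}\cdot s\ell^{d-1}=s/\ell$. This mass is at most $1/2$ for some
$s\ga\ell$. We obtain the inward drift
\[
\sum_{i'}P_\tau(i,i')\big(z(X_{i'})-z(X_i)\big)\ga\ell .
\]
All of $B^*/N$ lies within distance $2n^{-\eta}$ of $p$. Our assumptions therefore
give $\nabla f=\alpha\nu+O(n^{-\eta})$ on $\Omega\cap(B^*/N)$, where
$\alpha\neq0$ is the inward normal derivative of $f$ at $p$. So for
$X_{i'}\in B^*$,
\[
\beta_{0,i'}-\beta_{0,i}=\frac{\alpha}{N}\big(z(X_{i'})-z(X_i)\big)
+O\big(n^{-\eta}\|X_{i'}-X_i\|_2/N\big).
\]
As $P_\tau$ has range $\ell$, it follows that $|(I-P_\tau)\beta_0|\ga\ell/N$ on
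$\Lambda$.

To pass to a higher order difference, let $W=(I-P_{\tau'})^q(I-P_\tau)$. The
symmetric matrix $P_{\tau'}(I-P_\tau)$ annihilates constants and has range
$\sqrt{\tau'}$. Since $f$ is Lipschitz, Lemma \ref{lem:heat}(c) gives
\[
\|W\beta_0-(I-P_\tau)\beta_0\|_\infty\leq
2^q\|P_{\tau'}(I-P_\tau)\beta_0\|_\infty
\la\frac{\tau}{\tau'}\cdot\frac{\sqrt{\tau'}}N=n^{-\eta}\ell/N .
\]
Thus $|W\beta_0|\ga\ell/N$ on $\Lambda$. Next, $W$ is an $\ell_2$ contraction of
range $\sqrt{\tau'}$. By \eqref{eq:good} and \eqref{eq:layer},
\[
\|W\xi\|_{1,\Lambda}\leq|\Lambda|^{1/2}\|\xi\|_{2,B^*}
\la n^{-\eta/2}|\Lambda|\,\ell/N .
\]
Consequently
$\|W\hbeta\|_{1,B_1}\ga|\Lambda|\,\ell/N\ga n^{-\eta}\ell^2R^{d-1}/N$.

On the other hand, $W\hbeta=K_{\tau'}^q(I-P_\tau)\gamma$. The matrix
$K_{\tau'}^q$ has range $\sqrt{\tau'}$ and $\ell_1$ operator norm at most
$(\tau')^q$. By \eqref{eq:pp},
\[
\|W\hbeta\|_{1,B_1}\la(\tau')^q\|(I-P_\tau)\gamma\|_{1,B_2}
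\la(\tau')^q\ell^\iota J_3\leq n^{(k+1)\eta}\ell^{k+1}J_3 .
\]
Combining the two bounds,
\begin{equation}
\label{eq:large}
J_3\ga n^{-(k+2)\eta}\ell^{1-k}R^{d-1}/N .
\end{equation}

Now \eqref{eq:small} and \eqref{eq:large} give
$(R/\ell)^{k-1}\la n^{(2k+3)\eta}$. Since $k\geq2$, the left side is at least
$n^{(2k+4)\eta}$. This is the required contradiction.

\subsection{Proof of Theorem \ref{thm:legendre}}

The bound \eqref{eq:upper} holds on the Legendre grid. As in the proof of Corollary
\ref{cor:good}, it is then enough to show that $\|\op\beta_0\|_1\leq CN^{d-k-1}$,
uniformly over the class. For a function $F$ on $\R^d$, define
\[
\mathcal LF=-\sum_{a=1}^d\delta_a\big(x^a(1-x^a)\,\delta_aF\big).
\]
The coefficient $x^a(1-x^a)$ vanishes on the faces $x^a\in\{0,1\}$. Hence the
samples of $\mathcal LF$ equal $L$ applied to the samples of $F$, including at
boundary nodes, and the same holds for powers. Each $\delta_a$ uses one derivative
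and gains a factor $1/N$. So for each row $i$ of $\op$ there is a cube $Q_i$ of
side $C/N$, centered at the corresponding node or edge, such that
\begin{equation}
\label{eq:row}
|(\op F)_i|\leq CN^{-k-1}\|F\|_{C^{k+1}(Q_i)},\qquad
|(\op F)_i|\leq C\|F\|_{L^\infty(Q_i)} .
\end{equation}

Extend $f$ to $\R^d$ with $\|f\|_{W^{k+1,1}(\R^d)}\leq C$. Let $\pi_i$ be the
averaged Taylor polynomial of $f$ of degree $k$ on $Q_i$. Since $k+1\geq d$, the
standard estimates for this polynomial \cite[Sections 4.1 and 4.3]{bs} give
\[
\|f-\pi_i\|_{L^\infty(Q_i)}\leq CN^{d-k-1}\|f\|_{W^{k+1,1}(Q_i)},\qquad
\|\pi_i\|_{C^{k+1}(Q_i)}\leq CN^d\|f\|_{W^{k+1,1}(Q_i)} .
\]
Apply the first bound in \eqref{eq:row} to $\pi_i$, and the second to $f-\pi_i$.
This gives $|(\op\beta_0)_i|\leq CN^{d-k-1}\|f\|_{W^{k+1,1}(Q_i)}$. The cubes have
bounded overlap, so summing over $i$ completes the proof.

\end{document}
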